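# Testing Single Peakedness with Alternatives as Outliers: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A profile of $n$ preferences over $m$ alternatives is $\varepsilon$-far from a domain if at least $\varepsilon m$ alternatives must be deleted to bring it into the domain. Dey, Nath, and Shakya showed that $\Omega(n)$ comparisons are needed to tell single peaked profiles from $\varepsilon$-far ones, and gave no upper bound. We show that, for constant error probability, the sample complexity is
$$\frac n\varepsilon+\Big(\frac n\varepsilon\Big)^{1/3}m^{2/3}$$
up to polylogarithmic factors. This holds for all $n\ge2$, all large $m$, and all $\varepsilon\ge 1/m$ bounded away from $1$. Our tester has one sided error and does not know the axis. Our lower bound applies to adaptive testers with two sided error. We also show that, for fixed distance thresholds, tolerating a positive fraction of outliers requires $\Omega(m^{1-\eta})$ comparisons for every $\eta>0$. For the single crossing domain with $n\ge3$ and small $\varepsilon$, we prove a lower bound of $\Omega(n/\varepsilon+\sqrt{nm/\varepsilon})$.

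## 1 Introduction

Single peaked preferences admit truthful voting rules and fast algorithms for winner determination. A planner may therefore want to know whether a population has this structure before eliciting all of its preferences. The structure can fail because of a few unusual agents, or because of a few alternatives that have no place on the common axis.

Dey, Nath, and Shakya [6] studied how many pairwise comparisons are needed to test for such structure. When the outliers are preferences, their testers use a number of comparisons independent of $n$. When the outliers are alternatives and the far profile is arbitrary, they prove a lower bound of $\Omega(n\log(1/\delta))$ for error probability $\delta$. This is the only row of their summary table without an algorithm. The bound measures the cost of finding one unusual agent. It leaves open the cost of finding the alternatives on which that agent is unusual.

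**Example 1.** Let all agents share one ranking, and cut it into consecutive triples. For each triple, let one random agent reverse it. A reversed triple below a unanimously better alternative is not single peaked, so about $m/3$ alternatives must be deleted. Yet a disagreement appears only when the right agent is asked about two alternatives that are almost adjacent in a ranking the tester does not know.

We determine the joint cost of these two searches. Throughout,
$$F=F(n,m,\varepsilon)=n/\varepsilon+(n/\varepsilon)^{1/3}m^{2/3}.$$

| Domain | Possibility 1 | Conditions | Sample complexity |
|---|---|---|---|
| single peaked | in the domain | | $O(F\log^5m)$ [Theorem 1] |
| single peaked | in the domain | $\varepsilon\le1-\gamma$, fixed $\gamma>0$ | $\Omega(F)$ [Theorem 2] |
| single peaked | in the domain | $n\ge3$, $\varepsilon\le1/12$ | $\Omega(\frac n\varepsilon\log(2\varepsilon m))$ [Proposition 1] |
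| single crossing | in the domain | $n\ge3$, $\varepsilon\le10^{-3}$ | $\Omega(n/\varepsilon+\sqrt{nm/\varepsilon})$ [Theorem 3] |
| single peaked | at most $\varepsilon_0m$ alternatives away | fixed $0<\varepsilon_0<\varepsilon<1$ and $k\ge1$ | $\Omega(n+n^{\frac1{k+1}}m^{\frac k{k+1}})$ [Theorem 4] |

*Table 1: Results for error probability $1/3$, $n\ge2$, large $m$, and $\varepsilon\ge1/m$. Possibility 2 is always that the profile is $\varepsilon$-far. If agents can only be drawn at random, the upper bound gains a factor $O(\log n)$.*

### 1.1 Our Contribution

(i) We give a tester for the single peaked domain with $\tilde O(F)$ comparisons. For fixed $\varepsilon$ and $n\ge m$, this is polylogarithmic per agent. In that regime the constant error lower bound of [6] can be improved by at most a polylogarithmic factor. We improve it by one logarithm when $\varepsilon\le 1/12$.

(ii) We prove that $\Omega(F)$ comparisons are necessary. For fixed $\varepsilon$ and $m\ge n$, this improves the bound of [6] by a factor of order $(m/n)^{2/3}$.

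(iii) The same method gives a lower bound for the single crossing domain that grows with $m$. It also shows that no exponent of $m$ below $1$ is achievable for the single peaked domain once a fixed positive fraction of outliers must be tolerated.

The formula for $F$ comes from a trade-off. The tester asks one agent to sort a fraction $p$ of the alternatives, at cost about $pm$. We show that, after fixing two pivot alternatives, violations are witnessed by triples. Such triples have density about $\varepsilon p^2$ in the sorted sample. We find one by showing about $1/(\varepsilon p^2)$ alternatives to all agents. Minimizing $pm+n/(\varepsilon p^2)$ over $p\le1$ gives $F$.

### 1.2 Related Work

Deleting alternatives to reach single peakedness was proposed by Escoffier et al. [10]. Given the whole profile, this distance can be computed in polynomial time [8], whereas the single crossing version is NP-hard [3]. Conitzer's elicitation algorithm [5] yields an exact test with $O(nm+m\log m)$ comparisons. The forbidden configurations of Ballester and Haeringer [1] have at most four alternatives, so uniform sampling gives a tester with $\tilde O(nm^{3/4})$ comparisons for fixed $\varepsilon$. We know of no better earlier bounds.

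Single peakedness of two preferences is related to permutation patterns [14]. Testing for patterns was introduced by Newman et al. [15]; see [2, 16, 18] for later work. In particular, Ben-Eliezer et al. [2] find a monotone pattern of fixed length with $\mathrm{poly}(1/\varepsilon)\log m$ queries. These testers can address an element by its position, which a comparison oracle does not allow. Our Lemma 5 follows the dyadic sampling of [15], but it applies to arbitrary partial orders and has the nearly linear dependence on inverse density that the trade-off needs. Fekete and Kun [11] test partial orders under a different distance, which counts deleted relations.

We use several known ideas. Lemma 1 is a variant of the sampling lemma of Gärtner and Welzl [12]. Lemma 4 adapts the spot checker of Ergün et al. [9]. The random rates in Lemma 5 are a form of Levin's work investment strategy (see [13]). Proposition 1 uses the standard hard instances for monotonicity testing [4, 9]. Theorem 4 uses moment matching in the manner of Raskhodnikova et al. [17].

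## 2 Preliminaries and Problem Formulation

A profile $\mathcal P=(\succ_i)_{i\in[n]}$ consists of $n\ge2$ linear orders over a set $\mathcal A$ of $m\ge3$ alternatives. A set $X\subseteq\mathcal A$ is *single peaked* if it has a linear order $\lhd$, called an *axis*, along which every preference first rises and then falls. Either phase may be empty. Equivalently, no agent ranks the middle one of three alternatives last among them:

$$\text{if $y$ lies between $x$ and $z$ on the axis and $x\succ_i y$, then $y\succ_i z$.}\tag{1}$$

The set $X$ is *single crossing* if the agents can be ordered so that, for all $x,y\in X$, those who prefer $x$ to $y$ form a prefix or a suffix. Both properties pass to subsets. The *alternative-distance* of $\mathcal P$ from a domain is the least number of alternatives whose deletion leaves a set with the corresponding property.

> **Problem 1 ($(\varepsilon_0,\varepsilon,\delta)$-Test).** The input profile has alternative-distance either (i) at most $\varepsilon_0m$ or (ii) at least $\varepsilon m$. Accept in case (i) and reject in case (ii), with error probability at most $\delta$.

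This is the Arbitrary Outliers vs Arbitrary Profile Test of [6] with no deleted preferences.

We say that $y$ *dominates* $x$, written $x\sqsubset y$, if every agent prefers $y$ to $x$. This is a partial order. A *3-antichain* is a set of three pairwise incomparable elements. By Dilworth's theorem [7], a finite partial order with no 3-antichain can be partitioned into two chains.

### 2.1 Sampling Model and Sample Complexity

A query $(i;x,y)$ asks whether $x\succ_iy$. The sample complexity is the worst case number of queries. The tester knows $n$ and $m$.

We let the tester choose the agent $i$. In [6], agents are drawn uniformly with replacement and can then be asked any number of queries. Our lower bounds apply to that model too, since a tester that chooses agents can simulate the draws. Theorem 1 covers both models.

### 2.2 Two Probabilistic Tools

We use the Chernoff bound in the following form: a sum $Z$ of independent indicators satisfies $\Pr[Z\le \mathbb E Z/2]\le e^{-\mathbb EZ/8}$.

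A *$\rho$-sample* of a set contains each element independently with probability $\min\{1,\rho\}$. Let $\mathcal H$ be a family of subsets of a finite set $K$ that is closed under taking subsets. Suppose each $Y\in\mathcal H$ has a designated subset $\mathrm{ext}(Y)\subseteq Y$ of size at most $k$. Call $x\in K\setminus Y$ *exceptional* for $Y$ if either $Y\cup\{x\}\notin\mathcal H$ or $x\in\mathrm{ext}(Y\cup\{x\})$.

**Lemma 1.** *Let $Y,Y'$ be independent $\rho$-samples of $K$, and let $\tau>0$. The probability that $Y\cup Y'\in\mathcal H$ and at least $\tau$ elements are exceptional for $Y$ is at most $(k+1)/(\rho\tau)$.*

*Proof.* If $\rho\ge1$, nothing is exceptional. Otherwise let $Z_1$ and $Z_2$ count the exceptional elements of the first and second kind.

Given $Y$, the event $Y\cup Y'\in\mathcal H$ has probability at most $(1-\rho)^{Z_1}$, and $Z_1(1-\rho)^{Z_1}\le1/\rho$. Adding an element to an outcome of $Y$ multiplies its probability by $\rho/(1-\rho)$. Hence
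$$\mathbb EZ_2=\frac{1-\rho}{\rho}\sum_x\Pr[Y\in\mathcal H,\ x\in\mathrm{ext}(Y)]\le \frac k\rho .$$
Apply Markov's inequality to $(Z_1+Z_2)\mathbf 1[Y\cup Y'\in\mathcal H]$. ∎

## 3 Results

We first present the tester and then the lower bounds.

### 3.1 A Tester for the Single Peaked Domain

We begin by splitting the problem into a part with a known axis and a part that depends only on dominance. Fix alternatives $\ell,r$, called *pivots*, and agents $u,v$ with $\ell\succeq_ur$ and $r\succeq_v\ell$. We allow $\ell=r$. Partition the other alternatives into

- the *middle* $M=\{x:\ \ell\succ_ux\succ_ur\text{ and }r\succ_vx\succ_v\ell\}$,
- the *wings* $W=\{x:\ x\sqsubset\ell\text{ or }x\sqsubset r\}$, and
- the rest, $E$.

A *valley* is a triple $x\succ_uy\succ_uz$ in $M\cup\{\ell,r\}$ in which some agent ranks $y$ last. An *obstruction* is a valley, or a 3-antichain in $W\cup\{\ell,r\}$.

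**Lemma 2.** *Let $\{\ell,r\}\subseteq X\subseteq\mathcal A\setminus E$. Then $X$ is single peaked if and only if it contains no obstruction.*

*Proof.* Suppose $X$ has an axis, oriented so that $\ell\unlhd r$. For $x\in X\cap M$, agent $u$ ranks $r$ last in $\{\ell,x,r\}$ and agent $v$ ranks $\ell$ last. So $x$ lies between the pivots. Since $u$ prefers $\ell$ to every such $x$, (1) shows that $u$ ranks $(X\cap M)\cup\{\ell,r\}$ in axis order. Hence $X$ has no valley.

Now let $x\in X\cap W$. If $x$ were between the pivots and dominated by $\ell$, then (1) would give $\ell\succ_vx\succ_vr$, which is false. Domination by $r$ is symmetric. So $x\lhd\ell$ or $r\lhd x$.

If $x\lhd\ell$, then $\ell$ dominates $x$. Otherwise $r\neq\ell$ dominates $x$, and an agent who prefers $x$ to $\ell$ ranks $\ell$ last in $\{x,\ell,r\}$. By (1), $\ell$ and the members of $X\cap W$ to its left therefore form a chain. The same holds on the right of $r$. So $(X\cap W)\cup\{\ell,r\}$ has no 3-antichain.

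Conversely, suppose $X$ has no obstruction. If $\ell\ne r$, the pivots are incomparable and are both maximal in $W\cup\{\ell,r\}$. So $(X\cap W)\cup\{\ell,r\}$ splits into two chains with greatest elements $\ell$ and $r$. If $\ell=r$, then $M$ is empty. In this case split $X\cap W$ into two chains and let the pivot be the shared greatest element of both.

Form an axis from the first chain in ascending order, then $X\cap M$ from best to worst for $u$, then the second chain in descending order. Fix an agent and an interior position of this axis. In the first chain, the left neighbor is worse. In the second chain, the right neighbor is worse. In $M$, some neighbor is worse because there is no valley. So the preference has no interior local minimum, and hence first rises and then falls. ∎

We next choose the pivots so that $E$ is small. Let $R$ be a nonempty single peaked set. A *top* of $R$ is an alternative that some agent ranks first within $R$. The *pivots of $R$* are the leftmost top $\ell$ and the rightmost top $r$ on an axis of $R$. We take $u$ and $v$ to be agents whose tops are $\ell$ and $r$.

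The pair $\{\ell,r\}$ does not depend on the axis. Indeed, among the tops, $u$ ranks $r$ last, $v$ ranks $\ell$ last, and no agent ranks any other top last.

**Lemma 3.** *Let $0<d\le m$, and let $R,R'$ be independent $(60/d)$-samples of $\mathcal A$. With probability at least $3/4$, either $R\cup R'$ is not single peaked, or $R\neq\emptyset$ and the pivots of $R$ give $|E|<d/3$.*

*Proof.* Let $\mathcal H$ be the family of single peaked sets, and fix an axis for each. Let $\mathrm{ext}(Y)$ consist of the leftmost top of $Y$ with its right neighbor, and the rightmost top with its left neighbor, where these exist.

By Lemma 1 with $k=4$, with probability at least $3/4$ either $R\cup R'\notin\mathcal H$ or fewer than $d/3$ alternatives are exceptional for $R$. All $m$ alternatives are exceptional for the empty set. So it suffices to show that every $x\in E$ is exceptional when $R\in\mathcal H$ is nonempty.

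This is clear if $R\cup\{x\}\notin\mathcal H$. Otherwise take the fixed axis of $R\cup\{x\}$. Reversing it does not change $\mathrm{ext}$, so assume $\ell\unlhd r$.

- **Case I: $x\lhd\ell$.** (The case $r\lhd x$ is symmetric.) Since $x\notin W$, some agent prefers $x$ to $\ell$. That agent's top in $R\cup\{x\}$ lies to the left of $\ell$, so it cannot belong to $R$. Thus $x\notin R$, and $x$ is the leftmost top of $R\cup\{x\}$.

- **Case II: $\ell\lhd x\lhd r$.** If $\ell\succ_ux$ and $r\succ_vx$, then (1) gives $x\in M$. So by symmetry assume $x\succ_u\ell$. Then $x\notin R$, and $x$ is the top of $u$ in $R\cup\{x\}$. No member of $R$ lies between $\ell$ and $x$, because $u$ would prefer it to $\ell$. So $x$ is the right neighbor of $\ell$, and the leftmost top of $R\cup\{x\}$ is $\ell$ or $x$.

In both cases $x\notin R$ and $x\in\mathrm{ext}(R\cup\{x\})$. ∎

Call a family of obstructions a *packing* if no alternative other than a pivot belongs to two of them. We now show how to detect a large packing of either kind.

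**Lemma 4.** *Suppose we are given an integer $t\ge1$ and a list of $s\ge3$ alternatives consisting of $\ell$, a subset of $M$, and $r$, sorted by $u$. There is a procedure with $O(n(1+s/t)\log s)$ queries that never rejects if the list has no valley. It rejects with probability at least $1/2$ if the list contains a packing of $t$ valleys.*

*Proof.* For each agent $i$, run a binary search that compares neighbors in the list. It returns an element $\pi_i$, which is the agent's peak if the list has no valley.

Build a balanced binary search tree on the interior of the list. Let $H(x)$ consist of $x$ and its ancestors. Call $x$ *consistent* if, on the sublist $H(x)\cup\{\ell,r,\pi_i\}$, each preference $\succ_i$ rises up to $\pi_i$ and falls afterwards. This can be checked with $O(n\log s)$ queries. The procedure checks $\lceil s/t\rceil$ independent uniform interior elements and rejects if one is inconsistent. If there is no valley, every element is consistent.

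Let $x,y,z$ appear in this order in the list, and suppose that those of them which are not pivots are consistent. Fix $i$, and suppose $y$ is at or before $\pi_i$. If $x=\ell$, the consistency of $y$ gives $y\succ_ix$. Otherwise the lowest common ancestor $h$ of $x$ and $y$ lies weakly between them, and consistency gives $y\succeq_ih\succeq_ix$. Symmetrically, $y\succ_iz$ if $y$ is after $\pi_i$. So the triple is not a valley.

A packing of $t$ valleys thus yields $t$ inconsistent elements. One of them is checked with probability at least $1-1/e$. ∎

Antichains are harder to find, because incomparability is not transitive. The next lemma does not try to hit a whole antichain of the packing. It hits the middle element and finds substitutes for the other two.

**Lemma 5.** *For all integers $s,t\ge1$ there is a random set $T\subseteq[s]$ with $\mathbb E|T|=O((s/t)\log^4(2s))$ and the following property. Let $\sqsubset$ be any partial order on a subset $G\subseteq[s]$ such that $x\sqsubset y$ implies $x<y$. If $G$ has $t$ disjoint 3-antichains, then $T\cap G$ contains a 3-antichain with probability at least $1/32$.*

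*Proof.* We may assume that $t\le s$ and, by padding, that $s$ is a power of two. Let $I,J$ range over the dyadic intervals of $[s]$ of length at least $2$. Draw independent uniform numbers $U_I\in(0,1)$ for all $I$, and $U_{I,J}\in(0,1)$ for all $J\subsetneq I$. Put
$$\rho_I=\frac{48}{t\,U_I},\qquad\rho_{I,J}=\frac{\rho_I}{U_{I,J}} .$$
For each $I$, take two $\rho_I$-samples of $I$. For each $J\subsetneq I$, take three $\rho_{I,J}$-samples of $J$. All samples are independent given the rates. Let $T$ be their union.

*Size.* Let $U,U'$ be independent and uniform on $(0,1)$. For $q\le1$ and $L=\ln(1/q)$,
$$\mathbb E\min\{1,q/U\}=q(1+L),\qquad \mathbb E\min\{1,q/(UU')\}=q(1+L+L^2/2).$$
So each sample contains a given element with probability $O(t^{-1}\log^2(2s))$. Each element is eligible for $O(\log^2(2s))$ samples. This gives the size bound.

*Substitution.* Let $x<y<z$ be an antichain. Suppose that $x'<y<z'$, $x\sqsubseteq x'$, and $z'\sqsubseteq z$. Then $\{x',y,z'\}$ is an antichain. Indeed, the only possible relations are $x'\sqsubset y$, $y\sqsubset z'$, and $x'\sqsubset z'$. These would imply $x\sqsubset y$, $y\sqsubset z$, and $x\sqsubset z$, respectively.

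*Success.* Fix $t$ disjoint antichains $x<y<z$. For each, let $J$ be the smallest dyadic interval containing $x,y$, and let $I$ be the smallest containing $y,z$. Then $y$ is in the right half of $J$ and in the left half of $I$. So one of the intervals strictly contains the other.

Reversing both $<$ and $\sqsubset$ preserves the hypothesis and the distribution of $T$. We may therefore assume that at least $t/2$ triples have $J\subsetneq I$, and discard the others. Call $I$ the *outer* and $J$ the *inner* interval of the triple.

We expose the randomness in five steps. Each succeeds with conditional probability at least $1/2$. If an exposed sample, or a union of them, contains a 3-antichain, we are done.

1. Let $t_I$ count the triples with outer interval $I$. Since $\sum_I2t_I/t\ge1$, with probability at least $1-1/e$ some $I$ has $U_I\le2t_I/t$. Fix such an $I$. Then $\rho_I\ge24/t_I$.

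2. Apply Lemma 1 to the two samples of $I$, with $K$ the part of $G$ in the right half of $I$. Let $\mathcal H$ be the sets without a 3-antichain, and let $\mathrm{ext}$ select the minimal elements. Thus $k=2$. With $\tau=t_I/2$, the failure probability is at most $1/4$. For every nonexceptional $z\in K$, the first sample contains some $z'\in K$ with $z'\sqsubseteq z$. So at least $t_I/2$ triples with outer interval $I$ have such a substitute $z'$, and $z'>y$. Keep only these.

3. Let $t_J$ count the remaining triples with inner interval $J$. As in step 1, with probability at least $1-1/e$ some $J$ has $U_{I,J}\le2t_J/t_I$. Fix such a $J$. Then $\rho_{I,J}\ge12/t_J$.

4. Repeat step 2 in the left half of $J$, using the first two $\rho_{I,J}$-samples, maximal elements, and $\tau=t_J/2$. The failure probability is at most $1/2$. At least $t_J/2$ triples now also have a substitute $x'\in T\cap G$ with $x\sqsubseteq x'$ and $x'<y$.

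5. The third sample contains the middle element of one of these triples with probability at least $1-e^{-6}$.

If all steps succeed, substitution gives a 3-antichain in $T\cap G$. ∎

We can now state the tester.

---

**Algorithm 1: One round of the $(0,\varepsilon,\delta)$-tester**

Let $d=\varepsilon m$, $p=\min\{1,(72n/d)^{1/3}\}$, and $t=\lceil p^3d/18\rceil$.

1. Draw independent $(60/d)$-samples $R,R'$ of $\mathcal A$, and sort $R\cup R'$ for every agent. **Reject** if it is not single peaked. If $R=\emptyset$, end the round. Otherwise compute the pivots of $R$ and the agents $u,v$.
2. Draw a $p$-sample $S$ of $\mathcal A\setminus\{\ell,r\}$. Sort it for $u$, and determine $S\cap M$ by querying $u$ and $v$.
3. If $S\cap M\ne\emptyset$, run Lemma 4 on $\ell$, $S\cap M$, $r$. **Reject** if it rejects.
4. List $S$ from worst to best for $u$, and append $t$ copies of each distinct pivot. Draw a set $T$ of list positions as in Lemma 5. For every agent, sort the alternatives at these positions together with the pivots. **Reject** if they include a 3-antichain of $W\cup\{\ell,r\}$.

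---

**Theorem 1.** *Let $1/m\le\varepsilon\le1$ and $0<\delta<1/2$. The single peaked domain has a $(0,\varepsilon,\delta)$-tester with sample complexity $O(F\log^5m\,\log(1/\delta))$ that never rejects a single peaked profile. If agents can only be drawn at random, the same holds with an extra factor $O(\log n)$.*

*Proof.* We analyze one round.

- **Case I: the profile is single peaked.** Then $R\cup R'$ is single peaked. By Lemma 2 there is no obstruction. So the round does not reject.

- **Case II: the profile has distance at least $d$.** By Lemma 3, with probability at least $3/4$ step 1 rejects or gives $|E|<d/3$. Suppose it does the latter.

  Take a maximal packing of obstructions. Delete $E$ and all members of the packing other than the pivots. By maximality and Lemma 2, the remaining set is single peaked. So the packing has at least $2d/9$ triples, and at least $d/9$ of them are of the same kind.

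  These triples lie in $S\cup\{\ell,r\}$ independently, each with probability at least $p^3$. If $p=1$, all of them survive. Otherwise the expected number of survivors is at least $8n=2t$. In both cases at least $t$ survive with probability at least $1-e^{-n}>3/4$.

  If they are valleys, step 3 rejects with probability at least $1/2$. If they are antichains, let $G$ be the list positions that hold members of $W$ or copies of pivots. Order the copies of each pivot as a chain in list order, and relate them to the other elements as that pivot is related. The pivots are maximal in $W\cup\{\ell,r\}$, so the list order extends this partial order. Giving each triple its own copies makes the $t$ antichains disjoint.

  By Lemma 5, $T\cap G$ contains a 3-antichain with probability at least $1/32$. It uses at most one copy of each pivot, so it is an obstruction. Step 4 detects it, since sorting together with the pivots reveals both dominance and membership in $W$.

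  Overall, the round rejects with probability at least $\frac34\cdot\frac34\cdot\frac1{32}>\frac1{60}$.

On every input, step 1 has expected cost $O((n/\varepsilon)\log m)$ and step 2 has expected cost $O(pm\log m)$. Since $\mathbb E|S|/t\le18/(\varepsilon p^2)$, steps 3 and 4 have expected cost $O(n\log^5m/(\varepsilon p^2))$. Our choice of $p$ makes both $pm$ and $n/(\varepsilon p^2)$ at most $O(F)$.

Abandon a round when its cost reaches $120$ times this bound on the expectation. By Markov's inequality, a round still rejects a far profile with probability at least $1/120$. Run $O(\log(1/\delta))$ rounds, and accept if none rejects.

If agents can only be drawn at random, run each round on a fresh profile of $\lceil n\ln(2n)\rceil$ drawn agents. This profile is single peaked if the input is. With probability at least $1/2$ it contains every agent, and then it has the same distance as the input. ∎

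### 3.2 Lower Bounds for Testing Exact Membership

Our main construction generalizes Example 1. Fix a block length $b$, a distribution $\mu$ on permutations of $[b]$, and $\theta\in(0,1]$. Let $B=\lfloor(m-1)/b\rfloor\ge1$. The *block profile* $\mathcal P(\mu,\theta)$ is drawn as follows.

1. A *reference order* places $m-bB\in[1,b]$ fixed alternatives on top, in a fixed order. The other alternatives follow in uniformly random order and are cut into $B$ consecutive blocks of length $b$.
2. Independently, each block draws a permutation from $\mu$. With probability $\theta$ it also receives an *owner*, chosen uniformly from $[n]$.
3. Each agent follows the reference order, except that it rearranges each block it owns by that block's permutation.

The *pattern* of a permutation on a subset of $[b]$ is the permutation it induces on that subset, with the elements renamed in increasing order. Call $\mu_0$ and $\mu_1$ *$k$-equivalent* if, for every $j\le k$, they give the same distribution of the pattern on a uniformly random $j$-subset.

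**Lemma 6.** *Let $k\ge1$, and let $\mu_0,\mu_1$ be $k$-equivalent. For any adaptive randomized algorithm with $Q$ queries, the acceptance probabilities on $\mathcal P(\mu_0,\theta)$ and $\mathcal P(\mu_1,\theta)$ differ by at most*
$$\frac{\theta Q}{n}\min\Big\{1,\Big(\frac{4Q}{B}\Big)^k\Big\}.$$
*In particular, a difference of at least $1/4$ requires*
$$Q\ge\tfrac14\max\big\{n/\theta,\ (n/\theta)^{1/(k+1)}B^{k/(k+1)}\big\}.\tag{2}$$

*Proof.* Queries about the fixed top alternatives have known answers, so assume there are none. The algorithm mentions at most $N=\min\{2Q,bB\}$ alternatives. Their positions in the reference order can be generated as follows. Choose a uniform $N$-subset $S$ of the $bB$ positions. Hand out its elements in uniformly random order as new alternatives are mentioned.

Viewed as a permutation of $[N]$, this order is independent of $S$, the owners, and the block permutations. Fix it, together with the algorithm's coins. We obtain a deterministic algorithm with queries $(i;x,y)$, where $x\ne y$ are in $[N]$ and $x$ denotes the $x$th smallest position in $S$.

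The blocks cut $[N]$ into consecutive nonempty *parts*. Call a part *large* if it has more than $k$ elements. The *state* $\omega$ records

- the sizes $j_1,\dots,j_a$ of the parts, in order;
- the owner, or the absence of one, of each part of size at least $2$;
- the pattern of each part of size between $2$ and $k$.

The size sequence has probability
$$\binom Ba\prod_{h=1}^a\binom b{j_h}\Big/\binom{bB}N.\tag{3}$$
Given the sizes, the parts are independent uniform subsets of their blocks. So all recorded owners and patterns are independent. By $k$-equivalence, $\omega$ has the same distribution under $\mu_0$ and $\mu_1$.

Define an *ideal oracle* that depends only on $\omega$. If $x$ and $y$ lie in one part that is owned by $i$ and is not large, it answers $(i;x,y)$ by the recorded pattern. Otherwise it answers by the reference order. Call a query *revealing* if $x$ and $y$ lie in one large part owned by $i$.

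Couple the two profiles so that they have the same state. If the run against the ideal oracle has no revealing query, both real runs coincide with it. It therefore suffices to bound the probability that the $q$th query of the ideal run is revealing, and then sum over $q\le Q$.

The ideal run does not depend on the owners of large parts. So this probability is at most $\theta/n$, which settles the case $4Q\ge B$.

Now let $4Q<B$, so that $N=2Q<B/2$. Consider a state $\omega$ whose $q$th query is revealing in a part of size $j$. Let $\omega'$ be the state obtained by splitting this part into $j$ singletons. The two states have the same ideal oracle. Hence $\omega'$ determines the query $(i;x,y)$, and with it the owner of the split part. That part is an interval of length $j$ containing $x$ and $y$. So for each $j$, a state $\omega'$ arises from at most $j-1$ states $\omega$.

For $c<N$ we have $\binom Bc/\binom B{c+1}=(c+1)/(B-c)\le4Q/B$. If $\omega$ has $a$ parts, then $a+j-1\le N$, and (3) gives
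$$\frac{\Pr[\omega]}{\Pr[\omega']}=\frac\theta n\cdot\frac{\binom bj}{b^j}\cdot\frac{\binom Ba}{\binom B{a+j-1}}\le\frac\theta n\cdot\frac1{j!}\Big(\frac{4Q}B\Big)^{j-1}.$$
Summing over $\omega'$ and $j$, the $q$th query is revealing with probability at most
$$\frac\theta n\sum_{j>k}\frac{j-1}{j!}\Big(\frac{4Q}B\Big)^{j-1}\le\frac\theta n\Big(\frac{4Q}B\Big)^k,$$
because $\sum_{j\ge2}(j-1)/j!=1$. ∎

A permutation is *layered* if it cuts $[b]$ into consecutive *layers* and reverses each. Suppose $\mu$ is supported on layered permutations. Then in $\mathcal P(\mu,\theta)$:

> **(∗)** A single peaked set contains three or more alternatives from at most one layer of the owned blocks.

To see this, suppose there are two such layers. Three alternatives of the lower layer form an antichain, since $n\ge2$. All three are dominated by any alternative $z$ of the higher layer. This contradicts Lemma 2 with $\ell=r=z$.

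**Theorem 2.** *Fix $0<\gamma<1$. For all $n\ge2$, all $m\ge m_0(\gamma)$, and all $1/m\le\varepsilon\le1-\gamma$, every $(0,\varepsilon,1/3)$-tester for the single peaked domain has sample complexity $\Omega_\gamma(F)$.*

*Proof.* Let $h=\lceil8/\gamma\rceil$, $b=2h$, and $\theta=\min\{1,100b\varepsilon\}$. Let $\mu_0$ and $\mu_1$ be concentrated on
$$\sigma_0=(h+1,\dots,2h-1,\ 1,\dots,h,\ 2h),\qquad\sigma_1=(h,\dots,1,\ 2h,\dots,h+1).$$
Both permutations have $h(h-1)$ inversions, so the distributions are $2$-equivalent.

- **Case I: the profile is $\mathcal P(\mu_0,\theta)$.** A 3-antichain would be a decreasing subsequence of length three inside one block, and $\sigma_0$ has none. The first alternative of the reference order dominates all others. Taking it as both pivots in Lemma 2 shows that the profile is single peaked.

- **Case II: the profile is $\mathcal P(\mu_1,\theta)$.** Let $Z$ be the number of owned blocks. By (∗), the distance is at least $(h-2)(2Z-1)$. If $\theta=1$, then $Z=B$, and this is at least $(1-\gamma/4)(m-3h)\ge\varepsilon m$ for large $m$. If $\theta<1$, we use only that the distance is at least $Z$. For $m\ge2b$ we have $\mathbb EZ=\theta B\ge50\varepsilon m\ge50$. So $Z\ge\varepsilon m$ except with probability $e^{-50/8}<1/100$.

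The acceptance probabilities of a tester thus differ by at least $1/3-1/100>1/4$. Apply (2) with $k=2$. ∎

When $n\ge\varepsilon m$ we have $F=\Theta(n/\varepsilon)$. The next result shows that the logarithmic factors in Theorem 1 cannot all be removed.

**Proposition 1.** *For $n\ge3$ and $1/m\le\varepsilon\le1/12$, every $(0,\varepsilon,1/3)$-tester for the single peaked domain has sample complexity $\Omega((n/\varepsilon)\log(2\varepsilon m))$.*

*Proof.* In the base profile, agent $1$ ranks $m\succ\dots\succ1$ and all other agents rank $1\succ\dots\succ m$. This profile is single peaked.

Let $L$ be the least power of two with $L\ge2\varepsilon m+4$. Then $L\le12\varepsilon m\le m$. Fix $\lfloor m/L\rfloor$ disjoint intervals of $[m]$ of length $L$. A *variant* chooses an agent $i\ge3$, one of these intervals, and $j\in[\log_2L]$. Agent $i$ cuts the interval into pieces of length $2^j$ and exchanges the two halves of each piece.

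On every subset, agents $1$ and $2$ force the natural axis up to reversal. Within the chosen interval, a falling subsequence of agent $i$ has at most $L/2$ elements, and a rising one has at most two. So each variant has distance at least $L/2-2\ge\varepsilon m$.

There are $V=(n-2)\lfloor m/L\rfloor\log_2L$ variants. Each query is answered differently from the base profile in at most one of them. Hence a tester with $Q$ queries accepts a uniformly random variant with probability at least $2/3-Q/V$. This gives $Q\ge V/3$. ∎

**Theorem 3.** *For $n\ge3$ and $1/m\le\varepsilon\le10^{-3}$, every $(0,\varepsilon,1/3)$-tester for the single crossing domain has sample complexity $\Omega(n/\varepsilon+\sqrt{nm/\varepsilon})$.*

*Proof.* Let $b=2$ and $\theta=1000\varepsilon$. Let $\mu_0$ be the identity and $\mu_1$ the transposition. These are $1$-equivalent. In $\mathcal P(\mu_0,\theta)$ all preferences are equal, so the profile is single crossing.

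For $\mathcal P(\mu_1,\theta)$, split the agents into three groups of size at least $n/5$. Since $B\ge m/4$, each group owns at least $50\varepsilon m$ blocks in expectation. Except with probability $3e^{-50/8}<1/100$, every group owns at least $\varepsilon m$ blocks.

If a single crossing set contains a whole owned block, then its owner is first or last in the order of the agents. Some group contains neither the first nor the last agent, so each block owned by that group loses an alternative. The distance is therefore at least $\varepsilon m$. Apply (2) with $k=1$. ∎

### 3.3 A Lower Bound for Tolerating Outliers

In Theorem 2 the two block distributions agree on pairs. If the first profile may contain a small fraction of outliers, they can be made to agree on subsets of any fixed size.

**Theorem 4.** *Fix $0<\varepsilon_0<\varepsilon<1$ and an integer $k\ge1$. For all $n\ge2$ and all sufficiently large $m$, every $(\varepsilon_0,\varepsilon,1/3)$-tester for the single peaked domain has sample complexity $\Omega(n+n^{1/(k+1)}m^{k/(k+1)})$. The implied constant and the threshold for $m$ depend only on $\varepsilon_0$, $\varepsilon$, and $k$.*

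*Proof.* Let $D\ge2$ be an integer. By Lagrange interpolation, every polynomial $f$ of degree less than $k$ satisfies
$$f(1)=\sum_{j=1}^kc_jf(D^j),\qquad c_j=\prod_{i\in[k]\setminus\{j\}}\frac{1-D^i}{D^j-D^i}.$$
As $D\to\infty$, the factors with $i>j$ tend to $1$ and those with $i<j$ tend to $0$. So $c_1\to1$ and $c_j\to0$ for $j\ge2$. Fix $D\ge\max\{k,4/(1-\varepsilon)\}$ with $\sum_{c_j<0}|c_j|\le\varepsilon_0$. Fix a positive integer $C$ such that every $C|c_j|/D^j$ is an integer. Define two multisets of layer lengths:

- $\Lambda_0$ has $C$ copies of $1$, and $C|c_j|/D^j$ copies of $D^j$ for each $j$ with $c_j<0$.
- $\Lambda_1$ has $Cc_j/D^j$ copies of $D^j$ for each $j$ with $c_j>0$.

Let $g$ be a polynomial of degree at most $k$ with $g(0)=0$. Taking $f(x)=g(x)/x$ gives
$$\sum_{\lambda\in\Lambda_0}g(\lambda)=\sum_{\lambda\in\Lambda_1}g(\lambda).\tag{4}$$
In particular, the two multisets have the same sum $b$. Let $\mu_0$ and $\mu_1$ be the layered permutations of $[b]$ whose layer lengths are $\Lambda_0$ and $\Lambda_1$, in uniformly random order.

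We claim that $\mu_0$ and $\mu_1$ are $k$-equivalent. The pattern on a random $j$-subset is layered. Its layers are the nonempty intersections of the subset with the original layers, in uniformly random order. The number of subsets whose nonempty intersections have the multiset of sizes $\{j_1,\dots,j_a\}$ is a fixed multiple of
$$\sum_{i_1,\dots,i_a\text{ distinct}}\ \prod_{h=1}^a\binom{\lambda_{i_h}}{j_h},$$
where $\lambda_1,\lambda_2,\dots$ are the layer lengths. By inclusion and exclusion over equalities among the indices, this is a fixed polynomial in sums $\sum_ig(\lambda_i)$ with $\deg g\le j$ and $g(0)=0$. So (4) proves the claim.

Take $\theta=1$. In $\mathcal P(\mu_0,1)$, delete all layers of length greater than one. This removes at most $\varepsilon_0CB\le\varepsilon_0m$ alternatives and makes all preferences equal.

In $\mathcal P(\mu_1,1)$, every layer has length at least $D$. By (∗), a single peaked set has at most $2b+2m/D$ alternatives, counting those on top of the reference order. This is at most $(1-\varepsilon)m$ for large $m$. Now apply (2). ∎

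## 4 Discussion

For constant error probability and $\varepsilon$ bounded away from $1$, we have determined up to polylogarithmic factors the cost of distinguishing single peaked profiles from those that are $\varepsilon$-far under deletion of alternatives. The term $n/\varepsilon$ dominates when $n\ge\varepsilon m$, and the term $(n/\varepsilon)^{1/3}m^{2/3}$ dominates otherwise. We have not optimized the constants or evaluated the tester empirically.

The exact logarithmic factors and the optimal dependence on $\delta$ remain open. We also have no matching upper bounds for Theorems 3 and 4. It would be interesting to know whether, for fixed distance thresholds, $\tilde O(n+\sqrt{nm})$ comparisons suffice for the single crossing domain, and whether $\tilde O(n+m)$ comparisons suffice to tolerate outliers in the single peaked domain.
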